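# A Short Proof of Hollunder's Reduction of Possibilistic Entailment to Classical Entailment

Claude

*Autonomous unpublished manuscript*

## Abstract

Hollunder showed that entailment from a finite possibilistic knowledge base reduces to classical entailment tests. His theorem concerns the inconsistency tolerant semantics and queries of positive degree, and it allows first-order formulas with both necessity and possibility degrees. We give a short, self-contained proof of the whole theorem. The main step is to cap the canonical possibility distribution on the interpretations that satisfy the query. Asking whether the capped function is still a model gives soundness and completeness in one chain of equivalences, without refutation or inconsistency degrees.

## 1 Introduction

Possibilistic logic represents uncertain knowledge by classical formulas that carry lower bounds on their necessity or possibility. Lang, Dubois, and Prade [4] gave it a semantics that tolerates inconsistency, together with a resolution calculus. Hollunder [3, Theorem 3.4] then freed reasoning in this semantics from any particular calculus. For a finite knowledge base, he showed that a query of positive degree can be answered by classical entailment tests on suitable subsets of its formulas.

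The proof in [3] has several separate parts. The case of necessity-valued queries is quoted from elsewhere. For possibility-valued queries, soundness is a calculation with possibility measures, divided into cases. Completeness uses a distribution assembled from three pieces and checked against three groups of formulas, one of which splits again. It ends with a theorem of [4] that relates entailment to inconsistency degrees.

We replace both arguments for possibility-valued queries by one. We ask whether the knowledge base has a model with $\Pi(p)\le t$. This condition and the necessity-valued formulas bound a distribution from above, pointwise. All other requirements on a model, normalization included, survive when the distribution is increased. Hence only the greatest function obeying the upper bounds needs to be tested, and writing out that test gives Hollunder's criterion.

The canonical distribution and our treatment of necessity-valued queries are standard [1]. For possibility-valued queries, the closest earlier argument we know is part (ii) of the proof of Proposition 1 in [4]. To compute an inconsistency degree, it maximizes the distribution on the classical interpretations and gives the absurd interpretation the largest possibility degree still unmet. This is essentially our Lemma 3.3 for $p=\bot$ and a consistent necessity part. We add two things: the cap is placed on all interpretations of the query, which removes the detour through refutation, and normalization is treated as one more possibility-valued formula, which merges the two alternatives in the criterion. Testing a system on its greatest candidate solution is familiar from fuzzy relation equations [5]. Checking possibility constraints one at a time is familiar from modal logic and generalized possibilistic logic [2]. Our proof uses no result of these papers.

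Section 2 fixes the definitions. Section 3 proves the theorem and notes its consequence for decidability.

## 2 Possibilistic Logic

We use the syntax and the inconsistency tolerant semantics of [3, 4].

A *possibilistic formula* is a pair $(p,N\alpha)$ or $(p,\Pi\alpha)$, with $p$ a closed first-order formula and $\alpha\in[0,1]$. It is called *necessity-valued* or *possibility-valued* accordingly. A *knowledge base* $\Phi$ consists of finitely many such pairs.

Let $\Omega_\bot$ consist of the classical interpretations and the *absurd interpretation* $\omega_\bot$, which satisfies every formula. The letter $\omega$ always ranges over $\Omega_\bot$. Since $\omega_\bot$ falsifies nothing, a classical entailment $\Gamma\models p$ fails iff some $\omega$ has $\omega\models\Gamma$ and $\omega\not\models p$.

A function $\pi:\Omega_\bot\to[0,1]$ determines

$$\Pi(p)=\sup\{\pi(\omega)\mid\omega\models p\},\qquad N(p)=\inf\{1-\pi(\omega)\mid\omega\not\models p\},$$

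with $\inf\emptyset=1$. It *satisfies* $(p,\Pi\alpha)$ if $\Pi(p)\ge\alpha$, and $(p,N\alpha)$ if $N(p)\ge\alpha$. Thus

$$\pi\text{ satisfies }(p,N\alpha)\quad\text{iff}\quad\pi(\omega)\le1-\alpha\text{ for all }\omega\not\models p.\tag{$*$}$$

A *possibility distribution* is such a function that is *normalized*, i.e., takes the value $1$ somewhere. A *model* of $\Phi$ is a possibility distribution satisfying every member of $\Phi$. We write $\Phi\models\phi$ if every model of $\Phi$ satisfies $\phi$.

## 3 A Short Proof of the Reduction

Fix a knowledge base $\Phi$, a closed formula $p$, and a degree $0<\alpha\le1$. The theorem is phrased in terms of the sets

$$\Phi_\delta=\{r\mid(r,N\gamma)\in\Phi,\ \gamma\ge\delta\},\qquad\Phi^\delta=\{r\mid(r,N\gamma)\in\Phi,\ \gamma>\delta\}.$$

The *canonical distribution* is

$$c(\omega)=\min\{1-\gamma\mid(r,N\gamma)\in\Phi,\ \omega\not\models r\},$$

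with $\min\emptyset=1$. It takes finitely many values, and $c(\omega_\bot)=1$. Functions are compared pointwise.

**Proposition 3.1** *For all $\pi:\Omega_\bot\to[0,1]$, all $\omega$, and all $\beta\in[0,1]$:*

1. *$\pi\le c$ iff $\pi$ satisfies the necessity-valued formulas of $\Phi$.*
2. *$c(\omega)>1-\alpha$ iff $\omega\models\Phi_\alpha$.*
3. *$c(\omega)\ge\beta$ iff $\omega\models\Phi^{1-\beta}$.*

*Proof.* Item 1 restates $(*)$. Both sides of item 2 say that every $(r,N\gamma)\in\Phi$ with $\omega\not\models r$ has $\gamma<\alpha$. Both sides of item 3 say that every such formula has $\gamma\le1-\beta$. □

**Lemma 3.2** *$\Phi\models(p,N\alpha)$ iff $\Phi_\alpha\models p$.*

*Proof.* As $c(\omega_\bot)=1$, the function $c$ is normalized and satisfies every possibility-valued formula. By item 1 it is the greatest model of $\Phi$. So by $(*)$, $\Phi\models(p,N\alpha)$ iff $c(\omega)\le1-\alpha$ for all $\omega\not\models p$. By item 2 this means $\Phi_\alpha\models p$. □

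For possibility-valued queries, put $\Phi^+=\Phi\cup\{(\top,\Pi1)\}$, where $\top$ is a tautology, and let

$$b=\max\{\beta\mid(q,\Pi\beta)\in\Phi^+,\ \Phi^{1-\beta}\cup\{q\}\models p\},$$

with $\max\emptyset=0$. We show that $b$ is the least value of $\Pi(p)$ in a model of $\Phi$.

**Lemma 3.3** *For $t\in[0,1]$, the knowledge base $\Phi$ has a model with $\Pi(p)\le t$ iff $b\le t$.*

*Proof.* Let $c_t(\omega)=\min\{c(\omega),t\}$ if $\omega\models p$, and $c_t(\omega)=c(\omega)$ otherwise. By item 1, $c_t$ is the greatest function that satisfies the necessity-valued formulas of $\Phi$ and has $\Pi(p)\le t$. We claim that the following are equivalent:

- (a) $\Phi$ has a model with $\Pi(p)\le t$.
- (b) $c_t$ is a model of $\Phi$.
- (c) For each $(q,\Pi\beta)\in\Phi^+$, some $\omega\models q$ has $c_t(\omega)\ge\beta$.
- (d) For each $(q,\Pi\beta)\in\Phi^+$, we have $\beta\le t$ or $\Phi^{1-\beta}\cup\{q\}\not\models p$.

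(a)⇔(b). A model as in (a) lies below $c_t$, and increasing a function preserves normalization and possibility-valued formulas. Conversely, $c_t$ has $\Pi(p)\le t$.

(b)⇔(c). Since $c_t$ takes finitely many values, the suprema defining $\Pi$ are attained. The condition for $(\top,\Pi1)$ is normalization.

(c)⇔(d). If $\beta\le t$, then $\omega_\bot$ is a witness, because $c_t(\omega_\bot)=t$. If $\beta>t$, then $c_t(\omega)\ge\beta$ iff $\omega\not\models p$ and $c(\omega)\ge\beta$. By item 3, the witnesses are then exactly the interpretations that satisfy $\Phi^{1-\beta}\cup\{q\}$ and falsify $p$.

Finally, (d) says that $b\le t$. □

The two lemmata give the main result.

**Theorem 3.4 (Hollunder)** *For every finite possibilistic knowledge base $\Phi$, closed first-order formula $p$, and degree $0<\alpha\le1$:*

- *$\Phi\models(p,N\alpha)$ iff $\Phi_\alpha\models p$.*
- *$\Phi\models(p,\Pi\alpha)$ iff $\Phi^0\models p$, or some $(q,\Pi\beta)\in\Phi$ has $\beta\ge\alpha$ and $\Phi^{1-\beta}\cup\{q\}\models p$.*

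*Proof.* The first claim is Lemma 3.2. For the second, $\Phi\not\models(p,\Pi\alpha)$ iff $\Phi$ has a model with $\Pi(p)\le t$ for some $t\in[0,\alpha)$. By Lemma 3.3 this holds iff $b<\alpha$. Since $\alpha>0$, it follows that $\Phi\models(p,\Pi\alpha)$ iff some $(q,\Pi\beta)\in\Phi^+$ has $\beta\ge\alpha$ and $\Phi^{1-\beta}\cup\{q\}\models p$. For the added formula $(\top,\Pi1)$, this condition reads $\Phi^0\models p$. □

**Corollary 3.5** *Consider a fragment of first-order logic in which classical entailment from finite sets is decidable. Then possibilistic entailment from finite knowledge bases over this fragment is decidable, when all degrees are rational.*

*Proof.* Queries of degree $0$ always hold. For the others, Theorem 3.4 lists finitely many classical tests, each involving only $p$ and formulas occurring in $\Phi$. □

In particular, if $p$ and the formulas of $\Phi$ are terminological axioms and assertions, every test is an ordinary terminological inference. This is how [3, Section 4] obtains decidability for the possibilistic extension of $\mathcal{ALCN}$.

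Finiteness is part of the definition of a knowledge base in [3], and the theorem needs it. For an atomic formula $p$, the infinite set $\{(p,\Pi(1-1/n))\mid n\ge2\}$ entails $(p,\Pi1)$, although neither alternative of the criterion holds.

## 4 Conclusion

Both halves of Hollunder's theorem follow from testing a greatest candidate: the canonical distribution for necessity-valued queries, and its capped version for possibility-valued ones. The argument also explains the form of the criterion, since the alternative $\Phi^0\models p$ is the general test applied to the normalization requirement. No logical connective is used, so the proof applies unchanged to any language whose entailment is defined by a satisfaction relation on a set of interpretations.
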